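# The Exact Value of Foresight in Bounded-Velocity Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a resource whose capacity has bounded velocity and which serves Brownian demand under linear overage and shortage costs. We ask how much of the long-run average cost could be saved by knowing the whole demand path. The demand drift is assumed constant and strictly between the velocity limits. When adjustments are free, we compute the clairvoyant cost exactly in terms of the invariant law of an explicit Markov chain. We then prove that the optimal online policy costs less than $\kappa(p)$ times as much, where $p$ is the smaller unit cost divided by the sum of the two, and $\kappa$ is an elementary function. This constant is best possible for every $p$. It equals $\pi\ln 2/(\pi-2)=1.907\ldots$ for equal unit costs, and it is $\ln(1/p)+o(1)$ as $p\to0$. When upward and downward adjustments carry the same proportional cost, a two-threshold policy is within a factor $\kappa(p)+2$ of the clairvoyant.

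## 1 Introduction

When capacity can change only at a limited rate, it cannot follow volatile demand exactly. Part of the resulting cost is caused by the rate limit and would remain under a perfect forecast. The rest is caused by uncertainty.

Gao, Lu, Sharma, Squillante and Bosman [1] solved the online version of this problem for Brownian demand. They compared their policy by simulation with an offline linear program, which sees the demand in advance but acts on time slots of fixed length. The online policy won in their experiments, and they remarked that the order would reverse as the slots shrink. We ask by how much it reverses. That is, what does a clairvoyant planner pay in continuous time, and how far behind can the online policy be?

### 1.1 Motivating applications

The applications in [1] include server provisioning and workforce sourcing. An operator in either setting may pay for better forecasts, and the clairvoyant cost limits what any forecast can be worth. Overage and shortage often have very different prices, so the dependence on their ratio matters.

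### 1.2 Related work

The online problem descends from the bounded-velocity follower of Beneš, Shepp and Witsenhausen [2]. For arbitrary convex costs with proportional switching costs and no velocity limit, Lin et al. [3] gave a 3-competitive algorithm and Bansal et al. [4] a 2-competitive one. We use the latter result to handle adjustment costs.

The closest offline results concern approximation of Brownian paths. Lifshits and Setterqvist [5] compare the least energy needed to stay in a band around the path with that of adaptive pursuit. Kabluchko and Lifshits [6] obtain explicit rates for quadratic penalties. Abramson and Evans [7] analyze the Lipschitz minorant, which solves our offline problem when overage is forbidden. These works do not give the offline cost for finite unit costs, or a sharp comparison with the online policy.

Treating an anticipative problem path by path with a costate is a known idea; see Davis and Burstein [8]. The eigenfunction method in Step 1 of our proof comes from Wiener–Hopf theory for fluctuating additive functionals [9, 10]. We derive the formulas we need directly.

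### 1.3 Our contributions

We work with long-run average cost and a constant drift strictly between the velocity limits. For free adjustments, Theorem 2 gives the exact clairvoyant cost and Theorem 3 gives the sharp online-to-offline ratio for every pair of unit costs. For equal upward and downward adjustment costs, Theorem 4 determines the worst ratio to within an additive 2.

Section 2 describes the model, Section 3 states the results, and Section 4 gives numerical values. Section 5 concludes. The proofs are in the appendix.

## 2 Mathematical Model

As in [1], demand satisfies $dD=b\,dt+\sigma\,dW$ with $\sigma>0$. Capacity $P$ is absolutely continuous with $\theta_\ell\le\dot P\le\theta_u$, where $\theta_\ell<0<\theta_u$. We assume throughout that $\theta_\ell<b<\theta_u$.

The imbalance $X=P-D$ starts from a fixed value $x_0$ and incurs cost at rate
$$c(X)=C_+X^++C_-X^-,\qquad C_\pm>0 .$$
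Each unit of adjustment, up or down, costs $I\ge0$. In the notation of [1], $I=\mathcal I_p=\mathcal D_p$.

We choose the unit of money so that $C_++C_-=1$, and put
$$p=\min(C_+,C_-),\qquad \mu_+=\frac{\theta_u-b}{\sigma^2},\qquad \mu_-=\frac{b-\theta_\ell}{\sigma^2},\qquad m_\pm=\frac1{2\mu_\pm}.$$

## 3 Main Results

### 3.1 Problem formulation

Let $\mathrm{Cost}_T(P)=\int_0^T(c(X)+I|\dot P|)\,dt$. We compare
$$J_I^{\rm on}=\inf_{P\text{ adapted}}\ \limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Cost}_T(P)}T,\qquad J_I^{\rm off}=\liminf_{T\to\infty}\frac{\mathbb E\min_P\mathrm{Cost}_T(P)}T .$$
The minimum is taken separately for each demand path, under the same velocity limits.

### 3.2 Preliminaries

For $a\in(0,1)$ write $\bar a=1-a$, and define
$$F(a)=a-\frac2\pi\Big(\sqrt{a\bar a}-(1-2a)\arcsin\sqrt a\Big),\qquad \kappa(p)=\frac{p\ln(1/p)}{F(p)} .$$
The function $F$ vanishes at $0$ and $1$, and $F''(a)=-2/(\pi\sqrt{a\bar a})$. Hence it is concave and $F(a)=F(\bar a)$. Also define
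$$\Phi_a(s)=\exp\Big\{\frac1\pi\int_0^{\arcsin\sqrt a}\ln\big(1+s(a-\sin^2\varphi)\big)\,d\varphi\Big\}.$$

Given $\mu>0$, let $q_a(z)=z(z+2\mu)/a$ and $N_a(z)=\Phi_a(q_a(z)/\mu^2)$. For $s>\mu^2/\bar a$, let
$$\beta(s)=\mu+\sqrt{\mu^2+as},\qquad \nu(ds)=\frac{2\mu}{\pi}\,\frac{\sqrt{\bar as-\mu^2}}{s^2}\,\Phi_a(s/\mu^2)\,ds .$$
For $\gamma>0$, let $\Gamma_{\mu,a}(\gamma,\cdot)$ be the image under $s\mapsto\beta(s)$ of the measure
$$\frac{\beta(s)N_{\bar a}(\gamma)}{\gamma}\,\frac{q_{\bar a}(\gamma)}{s+q_{\bar a}(\gamma)}\,\nu(ds).$$
We will show that this is a probability measure. Write $\Gamma_\pm=\Gamma_{\mu_\pm,C_\pm}$.

The online benchmark follows from [1] by letting the discount rate vanish.

**Proposition 1.** *Let $I=0$ and $C_+\le m_+/(m_++m_-)$. It is optimal online to move toward $X=\delta$ at full speed, where*
$$\delta=m_+\ln\frac{m_+}{C_+(m_++m_-)},\qquad J_0^{\rm on}=C_+(\delta+m_-).$$
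*If $C_+>m_+/(m_++m_-)$, exchange the subscripts $\pm$ and replace $\delta$ by $-\delta$. In both cases, for a standard exponential variable $\mathbf e$,*
$$\mathbb Ec(\delta+m_-\mathbf e)=\mathbb Ec(\delta-m_+\mathbf e)=J_0^{\rm on}\ge c(\delta).\tag{1}$$

### 3.3 Case 1: $I=0$

**Theorem 2.** *There is a unique pair of probability measures on $(0,\infty)$ with $\pi_+=\pi_-\Gamma_+$ and $\pi_-=\pi_+\Gamma_-$. The lower limit defining $J_0^{\rm off}$ is a limit, and if $\beta\sim\pi_+$ and $\gamma\sim\pi_-$, then*
$$J_0^{\rm off}=\frac{C_+\mathbb E\beta^{-2}+C_-\mathbb E\gamma^{-2}}{\mathbb E\beta^{-1}+\mathbb E\gamma^{-1}}.\tag{2}$$
*Moreover,*
$$F(p)\max(m_+,m_-)<J_0^{\rm off}\le F(p)(m_++m_-).\tag{3}$$

The online cost is the mean of $c$ under a shifted two-sided exponential law with rates $2\mu_\pm$. Formula (2) is the mean of $c$ under a mixture of exponential laws, whose rates come from the Markov chain that alternates $\Gamma_+$ and $\Gamma_-$. In heavy traffic, (3) gives the closed form
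$$J_0^{\rm off}\sim \frac{F(p)\,\sigma^2}{2(\theta_u-b)}\qquad\text{as } b\uparrow\theta_u .$$

**Theorem 3.** *For all $\sigma>0$ and $\theta_\ell<b<\theta_u$,*
$$J_0^{\rm on}<\kappa(p)\,J_0^{\rm off}.$$
*The constant is best possible for every $p$. The ratio tends to $\kappa(p)$ as $b\uparrow\theta_u$ if $C_-\ge C_+$, and as $b\downarrow\theta_\ell$ if $C_+\ge C_-$.*

Foresight is therefore worth most, in relative terms, when the resource can barely retreat from the more expensive kind of imbalance.

### 3.4 Case 2: $I>0$

**Theorem 4.** *For every $I>0$ there is a two-threshold online policy whose long-run average cost is at most*
$$\kappa(p)J_0^{\rm off}+2J_I^{\rm off}\le(\kappa(p)+2)\,J_I^{\rm off}.$$
*Hence, for fixed $p$, the supremum of $J_I^{\rm on}/J_I^{\rm off}$ over $I\ge0$ and the other parameters lies in $[\kappa(p),\kappa(p)+2]$.*

For a fixed contract, [1] reduces its model with several primary resources to a single aggregate resource. Our results apply to that model whenever the aggregate parameters satisfy our assumptions.

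## 4 Numerical Values

| $p$ | $1/2$ | $1/3$ | $1/4$ | $1/11$ | $1/100$ |
|---|---|---|---|---|---|
| $F(p)$ | 0.18169 | 0.16384 | 0.14100 | 0.06742 | 0.00915 |
| $\kappa(p)$ | 1.907 | 2.235 | 2.458 | 3.233 | 5.033 |

With equal unit costs and free adjustments, no forecast can remove more than $47.6\%$ of the cost. The value $p=1/11$ corresponds to the base unit costs $20$ and $2$ in [1]. Since $F(p)=p(1+O(\sqrt p))$, we have $\kappa(p)=\ln(1/p)+o(1)$ as $p\to0$.

## 5 Conclusions

With free adjustments, we have found the clairvoyant cost and the largest factor by which it can improve on the online optimum. That factor grows without bound as the unit costs become unequal, but only logarithmically. We do not claim that the additive 2 in Theorem 4 is sharp. We have not treated unequal upward and downward adjustment costs, discounting, or time-varying drift.

## Appendix A: Proofs of Results in Section 3

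We rescale time so that $\sigma=1$. Feasible imbalances are then $X=Y-W$ with $-\mu_-\le\dot Y\le\mu_+$. The cost $c$ is convex, subadditive and 1-Lipschitz. Integrals of functions without stated limits are over $(0,\infty)$.

### A.1 Proof of Proposition 1

Under the threshold policy, $X-\delta$ is an ergodic diffusion. Its stationary law is that of $-m_+\mathbf e$ with probability $m_+/(m_++m_-)$, and that of $m_-\mathbf e$ otherwise. Direct integration shows that both expectations in (1) equal the stated cost, which is at least $c(\delta)$.

By [1, Corollary 2], a single-threshold policy is optimal for each discount rate $\alpha>0$, and its explicit threshold $\delta_\alpha$ converges to $\delta$ as $\alpha\downarrow0$. Two copies of the diffusion driven by the same noise never move apart. Hence $\alpha$ times the optimal discounted cost converges to the stated cost. For any policy, the upper limit of its average cost is at least the upper limit of $\alpha$ times its discounted cost. This proves optimality. ∎

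### A.2 Proof of Theorem 2: Step 1

We first compute the effect of one excursion of the costate.

The function $\Phi_a$ is analytic and nonzero off $(-\infty,-1/a]$. It satisfies
$$\Phi_a(s)\Phi_{\bar a}(-s)=\tfrac12\big(\sqrt{1+as}+\sqrt{1-\bar as}\big).\tag{4}$$
Indeed, substitute $\varphi\mapsto\pi/2-\varphi$ in the second factor. For small real $s$, the logarithm of the product becomes
$$\frac1\pi\int_0^{\pi/2}\ln\big((1+as)\cos^2\varphi+(1-\bar as)\sin^2\varphi\big)\,d\varphi .$$
This classical integral gives (4), which extends analytically.

Put $n_a=\pi^{-1}\arcsin\sqrt a$ and $\ell_a=\exp\{\pi^{-1}\int_0^{\arcsin\sqrt a}\ln(a-\sin^2\varphi)\,d\varphi\}$. The variable $a-\sin^2\varphi$ has a bounded density near zero, so $|\Phi_a(s)|\sim\ell_a|s|^{n_a}$ uniformly as $|s|\to\infty$. We also have
$$\Phi_a(s)\ge\ell_as^{n_a}\quad(s>0),\qquad n_a+n_{\bar a}=\tfrac12,\qquad \ell_a\ell_{\bar a}=\tfrac12 .\tag{5}$$
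The last identity follows by letting $s\to i\infty$ in (4).

For $x>0$, let $X_t=x+\mu t-W_t$ and
$$\lambda_t=\int_0^t(a1_{\{X_r>0\}}-\bar a1_{\{X_r<0\}})\,dr,\qquad \tau=\inf\{t>0:\lambda_t=0\}.$$
Then $X_\tau\le0$ when $\tau<\infty$. Define $K_{\mu,a}g(x)=\mathbb E[g(-X_\tau);\tau<\infty]$, and write $e_\gamma(y)=e^{-\gamma y}$.

**Lemma 5.** *Let $K=K_{\mu,a}$, $\gamma\ge0$, $q=q_{\bar a}(\gamma)$ and $N=N_{\bar a}(\gamma)$. Then*
$$Ke_\gamma(x)=\int e^{-\beta(s)x}\frac{Ns}{s+q}\,\nu(ds),\tag{6}$$
*and the mixing measure has mass one. For $\gamma>0$, $\Gamma_{\mu,a}(\gamma,\cdot)$ is a probability measure and*
$$K(N-e_\gamma)(x)=\gamma\int\beta^{-1}e^{-\beta x}\,\Gamma_{\mu,a}(\gamma,d\beta).\tag{7}$$
*For $z>0$,*
$$a\int e^{-zx}Ke_\gamma(x)\,dx=\frac{z+\gamma+2\mu-2\mu N_a(z)N}{q_a(z)+q}.\tag{8}$$

*Proof.* By scaling, take $\mu=1$. For $s>1/\bar a$, put $k=\sqrt{1+as}$ and $\omega=\sqrt{\bar as-1}$, so that $k^2+\omega^2=s$. We claim that, for $y\ge0$,
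$$\int\Big(\cos\omega y+\frac k\omega\sin\omega y\Big)\frac{s}{s+q}\,\nu(ds)=\frac{e^{-(1+\gamma)y}}{N}.\tag{9}$$
Use $\omega$ as the variable, with $s=(1+\omega^2)/\bar a$. By parity and (4), the left side equals
$$\frac2{\pi i}\int_{\mathbb R}\frac{\Phi_a(s)}{k-i\omega}\,\frac{\omega e^{i\omega y}\,d\omega}{\omega^2+(1+\gamma)^2}=\frac1{\pi i}\int_{\mathbb R}\frac{1}{\Phi_{\bar a}(-s)}\,\frac{\omega e^{i\omega y}\,d\omega}{\omega^2+(1+\gamma)^2},$$
with boundary values taken from $\operatorname{Im}\omega>0$. In that half-plane $1/\Phi_{\bar a}(-s)$ is analytic and is $O(|\omega|^{-2n_{\bar a}})$. By (4) it is continuous up to the real axis. The residue at $\omega=i(1+\gamma)$ gives (9).

Let $H_s(x)=e^{-kx}$ for $x\ge0$, and $H_s(x)=\cos\omega x-(k/\omega)\sin\omega x$ for $x<0$. This function is $C^1$, and $H_s''=(1+as)H_s$ on $x>0$ while $H_s''=(1-\bar as)H_s$ on $x<0$. Under the law $\mathbb Q$ that makes $X$ driftless, $e^{-(t+s\lambda_t)/2}H_s(X_t)$ stopped at $\tau$ is therefore a bounded martingale. Hence
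$$e^{-kx}=\mathbb E^{\mathbb Q}[e^{-\tau/2}H_s(X_\tau);\tau<\infty].$$
Integrate against $Ns(s+q)^{-1}\nu(ds)$ and apply (9). Fubini's theorem applies because $|H_s|\le1+k/\omega$ is $\nu$-integrable. The Girsanov density $e^{X_\tau-x-\tau/2}$ then gives (6). The mass is one by (9) at $y=0$.

Subtract (9) from its case $\gamma=0$, and take the value and the derivative at $y=0$. The derivative exists because $\int(k/s)\,\nu(ds)<\infty$. We obtain, for $t\ge0$,
$$\int\frac{t\,\nu(ds)}{s+t}=1-\frac1{\Phi_{\bar a}(t)},\qquad \int\frac{kt\,\nu(ds)}{s+t}=\frac{\sqrt{1+\bar at}}{\Phi_{\bar a}(t)}-1 .\tag{10}$$
These identities extend analytically to $t>-1/\bar a$. At $t=q$ their sum is $\gamma/N$, so $\Gamma_{1,a}(\gamma,\cdot)$ has mass one. Formula (7) follows from (6).

Finally, put $q'=q_a(z)$ and first suppose $q'<1/\bar a$. By (10),
$$\Theta(t):=\int(1+z-k)\frac{t\,\nu(ds)}{s+t}=z+2-\frac{1+z+\sqrt{1+\bar at}}{\Phi_{\bar a}(t)} .$$
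Since $a/(1+z+k)=(1+z-k)/(q'-s)$, partial fractions show that the left side of (8) is $N(\Theta(-q')-\Theta(q))/(q+q')$. Here $\Theta(q)=z+2-(z+\gamma+2)/N$, and $\Theta(-q')=z+2-2N_a(z)$ by (4). This proves (8) for small $z$, and analyticity gives all $z>0$. ∎

Letting $z\downarrow0$ in (8) gives two consequences:
$$a\int K_{\mu,a}1=\frac{a-4\Phi_a'(0)}{2\mu}=\frac{F(a)}{2\mu},\qquad a\int K_{\mu,a}g=\bar a\int g\,K_{\mu,\bar a}1 .\tag{11}$$
The second holds for $g=e_\gamma$ by (8), and hence for all bounded measurable $g$ by uniqueness of Laplace transforms.

In particular $\int Ke_\gamma\to0$ as $\gamma\to\infty$. Since $Ke_\gamma$ is decreasing in $x$, it follows that $X_\tau<0$ almost surely on $\{\tau<\infty\}$, for every $x>0$.

### A.3 Proof of Theorem 2: Step 2

We now reduce the offline problem to these excursions. Write $K_\pm=K_{\mu_\pm,C_\pm}$ and $R=K_{\mu_-,C_+}1$.

Starting from $X_0=x\ne0$ and $\lambda_0=0$, consider the system
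$$X=Y-W,\qquad \dot\lambda=c'(X),\qquad \dot Y=\begin{cases}\mu_+,&\lambda>0,\\-\mu_-,&\lambda<0.\end{cases}\tag{12}$$
It is constructed one excursion of $\lambda$ at a time. Positive excursions are described by $K_+$ and, after reflection, negative ones by $K_-$.

There are almost surely only finitely many excursions. To see this, note that for $x>0$ the probability of at least $2n$ returns is $(K_+K_-)^n1(x)$. These functions are nonincreasing in $x$ by (6), and they decrease to an integrable function $d=K_+K_-d$. By (11),
$$C_+\int d\le C_-\int K_-d=C_+\int Rd .$$
Since $R<1$ on $(0,\infty)$, we have $d=0$. The case $x<0$ is symmetric.

For $x,y>0$, let $u(x)$ be the probability that $\lambda$ is eventually negative when $X_0=x$. Let $v(y)$ be the probability that it is eventually positive when $X_0=-y$. By the strong Markov property,
$$u=K_+(1-v),\qquad v=K_-(1-u).\tag{13}$$
Because $d=0$, this system has only one bounded solution.

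**Lemma 6.** *The lower limit defining $J_0^{\rm off}$ is a limit, and $J_0^{\rm off}=C_+\int u+C_-\int v$.*

*Proof.* First allow the planner to choose the initial imbalance. Optimal paths exist by the Arzelà–Ascoli theorem. Let $G(T)$ be the expected minimum cost, and let $Z_T$ be the smallest initial value of an optimal path.

Restrict an optimal path on $[0,T+h]$ to $[h,T+h]$. Conversely, extend an optimal path on $[h,T+h]$ backward with $\dot Y=0$. These two operations give, uniformly in $T$ and for $h\le1$,
$$h\,\mathbb Ec(Z_{T+h})-O(h^{3/2})\le G(T+h)-G(T)\le h\,\mathbb Ec(Z_T)+O(h^{3/2}).$$
Hence $G(T)/T$ converges to $\lim\mathbb Ec(Z_T)$, provided the latter exists.

Let $(X,\lambda)$ solve (12) from $x$. For a feasible path $\tilde X$, put $\Delta=\tilde X-X$. Then $\lambda\dot\Delta\le0$, so convexity and integration by parts give
$$\int_0^t\big(c(\tilde X)-c(X)\big)\,dr\ge\lambda_t\Delta_t+\int_0^t|\lambda\dot\Delta|\,dr .$$
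Suppose $\lambda_T>0$ and $\Delta_0>0$. Take $t$ to be the first zero of $\Delta$ in $[0,T]$, or $t=T$ if there is none. The right side is strictly positive in both cases, since $\lambda\ne0$ almost everywhere. Replacing $\tilde X$ by $X$ on $[0,t]$ then lowers its cost.

Thus $\lambda_T>0$ implies $Z_T\le x$. Similarly, $\lambda_T<0$ implies $Z_T\ge x$. For $x>0$ we obtain
$$\mathbb P_x(\lambda_T<0)\le\mathbb P(Z_T\ge x),\qquad \mathbb P(Z_T>x)\le\mathbb P_x(\lambda_T\le0)\le K_+1(x)\le e^{-2\mu_+x}.$$
Dominated convergence gives $\mathbb EZ_T^+\to\int u$. Likewise $\mathbb EZ_T^-\to\int v$.

Fixing the initial value cannot reduce the cost. For the reverse inequality, take the free optimum for the speeds $(1-\eta)\mu_\pm$, approach it from $x_0$ at full speed, and then follow it. The extra cost is at most $(Z_T-x_0)^2/(2\eta\min\mu_\pm)$, whose mean is bounded by the tail estimate above. By Brownian scaling, the slower speeds multiply the long-run cost by $1/(1-\eta)$. Let $\eta\downarrow0$. ∎

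### A.4 Proof of Theorem 2: Step 3

It remains to solve (13). We first show that an invariant pair exists.

Under $\Gamma_{\mu,a}(\gamma,\cdot)$, the variable $s$ has density proportional to $w(s)/(s+q)$, where $q=q_{\bar a}(\gamma)$. The function $w(s)/s^{n_a-1}$ is bounded and has a positive limit at infinity. For $0<r<1-2n_a$, dominated convergence therefore gives
$$\mathbb E(s/q)^r\longrightarrow\frac{\sin\pi n_a}{\sin\pi(n_a+r)}<1\qquad(\gamma\to\infty).$$
Since $\beta(s)^2\sim as$ and $\gamma^2\sim\bar aq$, there are constants $\vartheta<1$ and $A$ with
$$\int\beta^{2r}\,\Gamma_{\mu,a}(\gamma,d\beta)\le\vartheta\,(a/\bar a)^r\gamma^{2r}+A .$$
Choose $r$ small enough for both kernels. The factors $(a/\bar a)^r$ cancel in $\Gamma_+\Gamma_-$. This Feller kernel on $[2\mu_-,\infty)$ thus has bounded $2r$-th moments along its iterates. The Krylov–Bogolyubov argument gives an invariant law $\pi_-$, and we set $\pi_+=\pi_-\Gamma_+$.

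Take any invariant pair. Put $M=\mathbb E\beta^{-1}+\mathbb E\gamma^{-1}$, and let $N(\gamma)=N_{C_-}(\gamma)$ and $q(\gamma)=q_{C_-}(\gamma)$, both with $\mu=\mu_+$. Divide (7) by $\gamma$ and average over $\pi_-$. Letting $x\downarrow0$ shows that $\mathbb E[N(\gamma)/\gamma]=M$. The averaged identity then says that
$$u(x)=M^{-1}\mathbb E[\beta^{-1}e^{-\beta x}],\qquad v(y)=M^{-1}\mathbb E[\gamma^{-1}e^{-\gamma y}]$$
satisfy the first equation in (13). The second follows symmetrically.

These are therefore the functions $u,v$ of Step 2. Uniqueness of Laplace transforms makes the invariant pair unique, and Lemma 6 gives (2).

The measure $\xi(d\gamma)=N(\gamma)\pi_-(d\gamma)/(M\gamma)$ is a probability measure, and
$$u=\int u_\gamma\,\xi(d\gamma),\qquad u_\gamma(x):=K_+\Big(1-\frac{e_\gamma}{N(\gamma)}\Big)(x)=\int\frac{e^{-\beta(s)x}\,\nu(ds)}{1+s/q(\gamma)}.\tag{14}$$
By (8) and (11),
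$$C_+\int u_\gamma=\frac{F(p)}{2\mu_+}+\frac{2\mu_+}{q(\gamma)}-\frac{C_-}{\gamma N(\gamma)}.\tag{15}$$
The $\xi$-average of $C_-/(\gamma N(\gamma))$ is $C_-\int v$. Hence
$$J_0^{\rm off}=\frac{F(p)}{2\mu_+}+2\mu_+\int\frac{\xi(d\gamma)}{q(\gamma)}.\tag{16}$$
This and its mirror image give the lower bound in (3). The upper bound follows from $u\le K_+1$, $v\le K_-1$ and (11). ∎

### A.5 Proof of Theorem 3: Step 1

We first reduce the theorem to a bound on the integral in (16).

Both optimal costs are homogeneous of degree $-1$ in $(\mu_+,\mu_-)$. Both are unchanged by reflection, which exchanges $\mu_\pm$ and $C_\pm$ together. We may therefore take $\mu_+=\varepsilon\le1$ and $\mu_-=1$. Write $F=F(p)$ and $\Lambda=\ln(1/p)$.

Let $j(a)$ be the online cost when $C_+=a$. By Proposition 1, $j$ is $C^1$ on $(0,1)$, vanishes at both endpoints, and satisfies $j''(a)=-\max(m_+/a,m_-/\bar a)$. Since $m_+\ge m_-$, the difference $j(a)-j(\bar a)$ is concave on $[0,1/2]$. It vanishes at both ends, so it is nonnegative. Thus
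$$J_0^{\rm on}\le j(p)=\frac{p\Lambda}{2\varepsilon}+\frac{p\varepsilon}2\chi(\varepsilon),\qquad \chi(\varepsilon)=\frac{\varepsilon-\ln(1+\varepsilon)}{\varepsilon^2}=\int_0^1\frac{dt}{\varepsilon+1/t}.$$
Equality holds when $C_+=p$. Letting $\varepsilon\downarrow0$ and using (3) proves the sharpness assertions.

The function $1/\chi$ is a harmonic mean of positive affine functions, so it is concave. Its values at $0$ and $1$ are $2$ and $1/(1-\ln2)>3.25$. Hence
$$J_0^{\rm on}\le\frac{p\Lambda}{2\varepsilon}+\frac{p\varepsilon}{4+2.5\varepsilon}.\tag{17}$$

Reversing time in the offline problem with free initial value exchanges $\mu_\pm$ and leaves $c$ unchanged. Combined with reflection, this shows that $J_0^{\rm off}$ is unchanged when only $C_\pm$ are exchanged. We may therefore compute it with $C_-=p$ and $C_+=\bar p$.

From now on, $q_a$ and $N_a$ are taken with $\mu=\varepsilon$. Define $\gamma_*>0$, $z$, $Q$ and $\rho$ by
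$$\frac1{q_p(\gamma_*)}=\int\frac{\xi(d\gamma)}{q_p(\gamma)},\qquad z=\frac{2\bar p}F,\qquad Q^2=q_{\bar p}(z)=\frac{2(z+2\varepsilon)}F,\qquad \rho=\frac{q_p(\gamma_*)}{Q^2}.$$
Then (16) reads
$$J_0^{\rm off}=\frac F{2\varepsilon}+\frac{\varepsilon F}{\rho(z+2\varepsilon)} .$$
Comparing with (17), it suffices to prove
$$\rho(z+2\varepsilon)<\Lambda(4+2.5\varepsilon).\tag{18}$$

### A.6 Proof of Theorem 3: Step 2

We apply Jensen's inequality twice to obtain an algebraic inequality for $\rho$.

By (14), $u_\gamma(x)$ is convex in $1/q_p(\gamma)$. Hence $u\ge u_*:=u_{\gamma_*}$. By (11), (13) and Lemma 6,
$$J_0^{\rm off}=\bar p\int\big(u+R(1-u)\big)\ge\bar p\int\big(u_*+R(1-u_*)\big).$$
On the other hand, (15) and (16) give $\bar p\int u_*=J_0^{\rm off}-p/(\gamma_*N_p(\gamma_*))$. The function $f=N_p(\gamma_*)(1-u_*)$ therefore satisfies
$$\bar p\int Rf\le p/\gamma_* .\tag{19}$$

By (7),
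$$f(x)=1+\gamma_*\int\frac{1-e^{-\beta x}}{\beta}\,\Gamma_+(\gamma_*,d\beta).$$
In particular $f\ge1$. Since $\bar p\int R=F/2$, a first consequence of (19) is
$$\gamma_*\le2p/F.\tag{20}$$

Next let $\hat f$ be the Laplace transform of $f$. The function $y\hat f(y)=1+\gamma_*\int(\beta+y)^{-1}\Gamma_+(\gamma_*,d\beta)$ is convex. By (6), $R(x)=\int e^{-yx}\tilde\nu(dy)$ for a probability measure $\tilde\nu$, and $\int y^{-1}\tilde\nu(dy)=\int R=1/z$. Thus $z\tilde\nu(dy)/y$ is a probability measure with mean $z$. Jensen's inequality gives $\int Rf\ge\hat f(z)$.

Put $\Pi=2\varepsilon N_{\bar p}(z)N_p(\gamma_*)$. Since $f=N_p(\gamma_*)(1-K_+1)+K_+e_{\gamma_*}$, formula (8) yields
$$\bar p\hat f(z)=\frac{z+\gamma_*+2\varepsilon+\rho\Pi}{(1+\rho)Q^2}.$$
Also $p/\gamma_*=(\gamma_*+2\varepsilon)/(\rho Q^2)$. Hence (19) implies $\rho^2\Pi+\rho z\le\gamma_*+2\varepsilon$.

By (5), $\Pi\ge Q\rho^{n_p}$. Expressing $\gamma_*$ in terms of $\rho$, we arrive at
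$$Q\rho^{2+n_p}+z\rho\le\varepsilon+\sqrt{\varepsilon^2+p\rho Q^2}.\tag{21}$$

### A.7 Proof of Theorem 3: Step 3

We finish by verifying (18).

*Suppose $p\le1/3$.* Concavity of $F$ gives $2p/F\le2/(3F(1/3))<4.07$. By (20),
$$\rho(z+2\varepsilon)=\frac F{2p}\gamma_*(\gamma_*+2\varepsilon)\le4.07+2\varepsilon<(4+2.5\varepsilon)\ln3 ,$$
which implies (18).

*Suppose $1/3\le p\le1/2$.* We claim that $\rho<\rho_0:=(5+\varepsilon)/10$.

After division by $\rho$, the left side of (21) increases in $\rho$ and the right side decreases. If the claim failed, (21) would therefore hold at $\rho_0$. Since $F\le F(1/2)<2/11$, we have $z>5.5$ and
$$Q\ge Q_0:=\sqrt{60.5+22\varepsilon},\qquad \frac zQ=\sqrt{\frac{\bar pz}{z+2\varepsilon}}\ge\frac{5.5}{Q_0}.$$
Divide (21) at $\rho_0$ by $Q$, and use these bounds together with $n_p\le1/4$ and $p\le1/2$. Multiplying by $Q_0$ gives
$$Q_0\rho_0^{9/4}+5.5\rho_0\le\varepsilon+\sqrt{15.125+8.525\varepsilon+2.1\varepsilon^2}.$$

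The right side is convex in $\varepsilon$, so its endpoint values bound it by $3.89+2.19\varepsilon$. The left side exceeds $6.17$ at $\varepsilon=1$, and its derivative on $[0,1]$ is
$$\frac{11\rho_0^{9/4}}{Q_0}+\frac9{40}Q_0\rho_0^{5/4}+0.55\le0.45+1.09+0.55<2.1 .$$
The left side is therefore at least $4.07+2.1\varepsilon$. This contradiction proves the claim.

Since $\Lambda\ge\ln2+1-2p$, it remains to check
$$\tfrac1{10}(5+\varepsilon)(z+2\varepsilon)\le(\ln2+1-2p)(4+2.5\varepsilon).$$
The function $z=2\bar p/F$ is convex in $p$, being a product of positive decreasing convex functions. So the left side is convex in each variable separately, and the right side is affine in each. It suffices to check the four corners:

| $(p,\varepsilon)$ | $(1/2,0)$ | $(1/2,1)$ | $(1/3,0)$ | $(1/3,1)$ |
|---|---|---|---|---|
| left side, rounded up | 2.752 | 4.503 | 4.070 | 6.083 |
| right side, rounded down | 2.772 | 4.505 | 4.105 | 6.672 |

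This proves (18) and the theorem. ∎

### A.8 Proof of Theorem 4

We use the standard smooth-fit function for the problem without velocity limits; compare [11]. By reflection, assume $b\le0$.

For $L<0$, solve $\frac12\phi'=b\phi-c'$ with $\phi(L)=0$. The solution is positive until a first zero $U>0$. The integral $\int_L^U\phi$ is continuous in $L$ and ranges over $(0,\infty)$, so we may choose $L$ to make it $2I$.

Define $\psi$ by $\psi''=\phi1_{[L,U]}$ and $\psi'(L)=-I$. Then $\psi\in C^2$, $|\psi'|\le I$, and
$$\tfrac12\psi''-b\psi'+c\ge g:=c(L)+bI=c(U)-bI,\tag{22}$$
with equality on $[L,U]$.

*The online cost.* Take $\delta$ from Proposition 1. Use velocity $\theta_u$ when $X<L+\delta$, velocity $\theta_\ell$ when $X>U+\delta$, and velocity zero otherwise. Let $\bar X$ be the projection of $X-\delta$ onto $[L,U]$.

By (22), the drift of $\psi(X-\delta)$ is $g-c(\bar X)-I|\dot P|$. In stationarity, therefore, $\mathbb E[c(\bar X)+I|\dot P|]=g$. Conditionally on the region containing $X$, the stationary variable $X-\bar X$ is distributed as $\delta$, $\delta+m_-\mathbf e$ or $\delta-m_+\mathbf e$. By subadditivity of $c$ and (1), the policy costs at most $g+J_0^{\rm on}$.

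*The bound $g\le2J_I^{\rm off}$.* We use the following theorem of Bansal et al. [4]. Starting from $y_0\in\mathbb R$, a deterministic algorithm can choose each $y_n$ after seeing a convex function $f_n:\mathbb R\to[0,\infty)$ so that $\sum_n(f_n(y_n)+|y_n-y_{n-1}|)$ is at most twice its offline minimum.

Apply it with $y_0=P(0)$ and $f_n(y)=h\,c(y-D((n-1)h))/I$, and hold capacity $y_n$ during $[(n-1)h,nh)$. This auxiliary policy is adapted, though it has jumps. Let $A_T$ be its expected cost, charging $I$ per unit of jump size. Compare it with the offline optimum sampled at the grid times. Since $c$ is Lipschitz, for grid times $T$ and $h\le1$ we obtain
$$A_T\le2\,\mathbb E\min_P\mathrm{Cost}_T(P)+O(\sqrt h)\,T=O(T).$$

Itô's formula, (22) and $|\psi'|\le I$ give $A_t\ge gt-I\,\mathbb E|X_t|-O(1)$. Since $c(x)\ge p|x|$, some $t\in[T-\sqrt T,T]$ has $\mathbb E|X_t|=O(\sqrt T)$. Hence $A_T\ge gT-O(\sqrt T)$. Letting $T\to\infty$ and then $h\downarrow0$ proves $g\le2J_I^{\rm off}$.

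Theorem 3 and the inequality $J_0^{\rm off}\le J_I^{\rm off}$ now give the stated bound. The lower bound on the supremum is the sharpness assertion of Theorem 3. ∎
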